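# POSITIVE CONTROLLABILITY OF LINEAR 2-D SYSTEMS: A SHARP THRESHOLD BETWEEN DISPERSION AND DISSIPATION

Claude

*Autonomous unpublished manuscript*

Approximate controllability of linear continuous-discrete 2-D systems is studied in a Hilbert space of band-limited functions, with control values in a polyhedral cone. A necessary and sufficient condition is obtained when the nonnegative real eigenvalues of the system matrix at zero frequency are simple. An eigenvalue that obstructs controllability of a 1-D system may be harmless here. The outcome is decided by an exact threshold between its orders of dispersion and dissipation. The same criterion holds for discrete systems on a half-plane. As a consequence, among the centred Lagrange interpolation schemes for the transport equation, exactly those of orders two and four have no nonzero nonnegative square-summable solution.

## 1. Introduction

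Controllability of two-dimensional (2-D) systems with unrestricted inputs is a classical subject (Kaczorek, 1985; Klamka, 1994). Dymkov (1997) considered optimal control of discrete and continuous-discrete 2-D systems whose controls are square-summable and take values in a cone. We ask when such controls can steer these systems arbitrarily close to every state.

For 1-D systems the answer goes back to Saperstone and Yorke (1971), Brammer (1972), and Evans and Murthy (1977). In discrete time the rank condition must hold, and no left eigenvector with a nonnegative eigenvalue may have one sign on all admissible inputs. Infinite-dimensional extensions can be found in (Son, 1997), and a general duality approach in (Pouchol *et al.*, 2024). In our setting the cone of controls has empty interior and the adjoint operator usually has no eigenvectors.

By duality, one has to decide whether an evolution that does not preserve positivity has at least one nonnegative solution of finite energy. Godunov (1959) showed that a linear scheme of order above one, other than an exact shift, cannot keep *all* nonnegative data nonnegative. Individual positive solutions have been studied for higher-order heat equations. Positivity on compact sets for large times is treated in (Ferrero *et al.*, 2008; Daners *et al.*, 2021). The closest results are those of Grunau *et al.* (2021) and Miyake (2023), who obtain globally positive solutions from data with slow power decay. We borrow this choice of data. Those equations have no dispersion, and we know of no earlier criterion that covers dispersion or all square-integrable data.

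We give such a criterion for every scalar analytic symbol with a positive value at zero frequency (Theorem 1). It involves the order $k$ of dispersion and the order $m$ of dissipation, familiar from Thomée's (1965) work on maximum-norm stability, where the relevant inequality is $m<k$. Here the inequality is $m<\mu_k$, where $\mu_k$ is defined by an Airy-type integral and
$$1.46\,(k-1)<\mu_k\le 1.5\,(k-1).$$
For polyhedral cones and simple nonnegative eigenvalues, this yields the controllability criteria of Theorems 2 and 3.

## 2. Problem Statement for Continuous-Discrete 2-D Systems

Let $E$ and $V$ be real Euclidean spaces, $\dim E=n$, and let $\Omega>0$. We write $\hat f(\omega)=\int f(s)e^{-i\omega s}ds$ and call $\operatorname{supp}\hat f$ the spectrum of $f$. Let $W_E$ be the Hilbert space of functions in $L^2(\mathbb R,E)$ with spectrum in $[-\Omega,\Omega]$. Consider the system
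$$x(t+1,s)=Ax(t,s)+D\frac{\partial x(t,s)}{\partial s}+Bu(t,s),\qquad t\in\mathbb Z_+,\ s\in\mathbb R,\tag{1}$$
with real matrices. A control is admissible if $u(t,\cdot)\in W_V$ and $u(t,s)\in K$ for all $t,s$. Here $K$ is the convex cone generated by vectors $e_1,\dots,e_q$. Put $b_j=Be_j$ and $a(z)=A+zD$.

The system is called *approximately $K$-controllable* if the states $x(T,\cdot)$, $T\in\mathbb Z_+$, reached from zero by admissible controls are dense in $W_E$. If $\|A\|+\Omega\|D\|<1$, free motions decay and the zero initial state can be replaced by any other. We do not assume this inequality.

Analytic functions of $z$ will always have real Taylor coefficients at $0$, and $p(\partial)$ denotes the Fourier multiplier $p(i\omega)$. The letters $c,C$ denote positive constants. For stationary phase and van der Corput's lemma we refer to (Hörmander, 1983, Section 7.7; Stein, 1993, Chapter VIII).

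### 2.1. Preliminaries and the Adjoint Problem

Fix an even Schwartz function $\chi>0$ with integral $1$ and spectrum in $[-\frac14,\frac14]$. Put $P(s)=1/(\pi(1+s^2))$ and $\psi=\chi*P$, so that $\psi\ge cP$. Write $\chi_\varepsilon(s)=\varepsilon\chi(\varepsilon s)$, and define $\psi_\varepsilon$ likewise. A nonzero nonnegative $f\in L^2$ has $0$ in its spectrum, since $\chi_\varepsilon*f\neq0$ for every $\varepsilon$.

**Lemma 1.** (a) *If $f\in L^2$ has spectrum in a fixed compact set, then $|f|\le C_\varepsilon\,\psi_\varepsilon*|f|$.*

(b) *If $p$ is analytic at $0$ and $p(0)>0$, then $p(\partial)\psi_\varepsilon>0$ for small $\varepsilon$.*

*Proof.* We have $f=\varphi*f$ for a fixed Schwartz function $\varphi$, and $|\varphi|\le C_\varepsilon\psi_\varepsilon$. This gives (a). Next, $p(\varepsilon\partial)\chi\to p(0)\chi$ in the Schwartz space and $P*P\le C\psi$. Hence $(p(\varepsilon\partial)\psi)/\psi\to p(0)$ uniformly, which gives (b). ■

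Part (a) is a form of Wiener's observation that low frequencies control a nonnegative function (cf. Shapiro, 1975).

**Lemma 2.** *System* (1) *fails to be approximately $K$-controllable if and only if some nonzero $\eta\in W_E$ satisfies*
$$y_j(t):=b_j^{\top}\big(a(\partial)^{\top}\big)^t\eta\ \ge0\quad\text{on }\mathbb R\qquad(t\in\mathbb Z_+,\ 1\le j\le q).\tag{2}$$

*Proof.* The reachable set is a convex cone. The adjoint of $a(\partial)$ is $a(-\partial)^\top$, and the reflection $s\mapsto-s$ turns it into $a(\partial)^\top$. By separation, density fails exactly when some $\eta\ne0$ satisfies
$$\int\big(B^\top(a(\partial)^\top)^t\eta,\,u\big)\,ds\ge0$$
for all $t$ and all $K$-valued $u\in W_V$. Condition (2) implies this.

Conversely, testing with translates of $e_j\psi_\varepsilon$ shows that $\psi_\varepsilon*\eta$ satisfies (2). If this function is zero, test with $e_j(C_\varepsilon\psi_\varepsilon*|\varphi|\pm\varphi)$, where $\varphi\in W_{\mathbb R}$. These functions are admissible by Lemma 1. We obtain $y_j(t)=0$, so $\eta$ itself satisfies (2). ■

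### 2.2. The Threshold

For odd $k$ put
$$F_k(X)=\int_0^\infty \xi^{-1/2}e^{i(\xi^k+X\xi)}\,d\xi,\qquad X\in\mathbb R.$$

**Lemma 3.** *If $k\ge7$, then $\operatorname{Re}\big(e^{i/2}F_k(X)\big)>0$ for all $X$.*

*Proof.* Let $Z(\alpha)=\int_0^\alpha v^{-1/2}e^{iv}dv$, so that $Z(\infty)=\sqrt\pi e^{i\pi/4}$. Integration along $\alpha+i\mathbb R_+$ gives $|Z(\infty)-Z(\alpha)|\le\alpha^{-1/2}$. Together with $|Z(\alpha)|\le2\sqrt\alpha$, this gives $|Z|\le2.56$.

For $-\pi/2\le\theta\le1/2$, the function $\operatorname{Re}(e^{i\theta}Z(\alpha))$ increases up to $\alpha=\pi/2-\theta$. After that it never falls below its first local minimum, which is at least
$$\sqrt\pi\cos(\pi/4+\theta)-(3\pi/2-\theta)^{-1/2}.$$
This number is positive for $\theta=-\pi/2$, exceeds $0.01$ for $\theta=1/2$, and exceeds $1.26$ for $\theta=-1/2$. In particular, $Z(\alpha)$ lies in the sector $\Sigma=\{0<\arg z<\pi/2-1/2\}$.

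If $b\ge0$ is bounded, nonincreasing and not zero, then
$$\int_0^\infty v^{-1/2}b(v)e^{iv}dv=\int Z\,d\nu\in\Sigma,\tag{3}$$
where $\nu=-db$ is a positive measure on $(0,\infty]$ of mass $b(0+)$.

For $X>0$, the substitution $v=\xi^k+X\xi$ puts $F_k(X)$ in the form (3), with the decreasing function $b=\sqrt{\xi^{k-1}+X}/(k\xi^{k-1}+X)$. Also $\arg F_k(0)=\pi/(4k)$.

For $X<0$, rescale so that the stationary point is $\xi=1$, and put $p(\xi)=\xi^k/k-\xi+1-1/k$. For some $\Lambda>0$ and $\alpha=\Lambda(1-1/k)$, the number $F_k(X)$ is a positive multiple of $\overline{Z_0}+e^{-i\alpha}(Z_1+Z_2)$, where
$$Z_0=\sqrt\Lambda\int_0^1\xi^{-1/2}(1-\xi^{k-1})e^{i\Lambda(\xi-\xi^k/k)}d\xi,$$
$$Z_1=\sqrt\Lambda\int_0^1\xi^{k-3/2}e^{i\Lambda p}d\xi,\qquad Z_2=\sqrt\Lambda\int_1^\infty\xi^{-1/2}e^{i\Lambda p}d\xi.$$
With the phase as the variable $v$, each integral has the form (3).

- For $Z_0$ we have $b^2=1-\xi^{k-1}/k$ when $v<\alpha$, and $b=0$ afterwards. Thus $\nu$ has an atom of mass at least $\sqrt{6/7}$ at $\alpha$.
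- For $Z_1$ we have $b^2=(p/\xi)/(\xi^{1-k}-1)^2$. The numerator and denominator vanish at $1$. The quotient of their derivatives is $\xi^{2k-3}(1-\xi^k)/(2k(1-\xi^{k-1}))$, which increases to $1/(2k-2)$. Hence $b$ increases with $\xi$ and decreases with $v$, and $b(0+)\le12^{-1/2}$.
- For $Z_2$ we have $b^2=p/(\xi p'^2)$. This decreases, because $p'^2/p$ is the mean of the increasing function $2p''$ over $[1,\xi]$ with respect to $dp$.

If $\alpha\le(\pi+1)/2$, then by (3) all three terms have positive real part after multiplication by $e^{i/2}$.

For larger $\alpha$, (3) and the trivial estimate give $|Z_1|\le\min\{0.74,\sqrt{7\alpha/6}/6.5\}$. The Taylor coefficients of $p$ at $1$ are nonnegative. Therefore $\operatorname{Im}p\ge\frac{k-1}2r^2\sin\frac{2\pi}k$ on the ray $\xi=1+re^{i\pi/k}$, and rotating the contour gives
$$|Z_2|\le\Big(\frac{\pi}{2(k-1)\sin(2\pi/k)}\Big)^{1/2}<0.58.$$
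Moreover, $\operatorname{Re}(e^{i/2}\overline{Z_0})\ge\sqrt{6/7}\max\{1.26,\,1.7-\alpha^{-1/2}\}$. The following bounds finish the proof.

| Range of $\alpha$ | $\operatorname{Re}(e^{i/2}\overline{Z_0})$ is at least | $\lvert Z_1\rvert+\lvert Z_2\rvert$ is at most |
|---|---|---|
| $[(\pi+1)/2,\,10]$ | 1.16 | 1.11 |
| $[10,\,16]$ | 1.28 | 1.25 |
| $[16,\,\infty)$ | 1.34 | 1.32 |

■

Define $\delta_3=\delta_5=0$ and $\delta_k=\sup_X\arg F_k(X)-\pi/4$ for $k\ge7$, using the principal argument. Put
$$\mu_k=(k-1)\big(1+\tfrac12\cos^2\delta_k\big),\qquad\mu_\infty=\infty.\tag{4}$$

As $X\to+\infty$ we have $\sqrt{X/\pi}\,F_k(X)\to e^{i\pi/4}$. As $X\to-\infty$, stationary phase gives
$$\big|\sqrt{|X|/\pi}\,F_k(X)-e^{-i\pi/4}\big|\to\sqrt{2/(k-1)},$$
and this limit is less than $1$ for $k\ge7$. Hence $\delta_k\ge0$, and the supremum is attained if $\delta_k>0$. By Lemma 3, $\delta_k<\pi/4-1/2$. Consequently,
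$$1.46\,(k-1)<\mu_k\le1.5\,(k-1),\qquad \mu_k\ge k.\tag{5}$$

Now let $\lambda(z)$ be analytic at $0$, with $\lambda(0)=\rho>0$. Write
$$\lambda(i\omega)=\rho\,e^{ic_1\omega+h(\omega)},\qquad h=i\Phi-\Gamma=O(\omega^2),\tag{6}$$
where $c_1$ is real, $\Phi$ is real and odd, and $\Gamma$ is real and even. Let $k\in\{3,5,\dots,\infty\}$ and $m\in\{2,4,\dots,\infty\}$ be the orders of vanishing of $\Phi$ and $\Gamma$ at $0$.

**Definition.** The function $\lambda$ is *confining* if either $h\equiv0$, or
$$\Gamma(\omega)>0\ \text{ for small }\omega\neq0\quad\text{and}\quad m<\mu_k.$$
When $\lambda(0)=0$, we call $\lambda$ confining only if $\lambda\equiv0$.

**Remark 1.** If $(\log\lambda)''(0)\ne0$, then $\lambda$ is confining exactly when this number is positive. For $k\le25$, (5) shows that $m<\mu_k$ is equivalent to $2m<3(k-1)$. This simpler rule fails for large $k$. Indeed, $F_k(5\pi/4)$ tends to a positive multiple of $Z(5\pi/4)$, whose argument exceeds $\pi/4$, so $\liminf\delta_k>0$.

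### 2.3. Nonnegative Solutions of the Scalar Equation

Assume (6). For real $f\in L^2$ with spectrum in a small interval around $0$, define $f_t$ by $\hat f_t=e^{th}\hat f$. Then
$$(\lambda(\partial)^tf)(s)=\rho^tf_t(s+c_1t).$$
When $k<\infty$, a linear change of $s$ allows us to assume that $\Phi(\omega)=\omega^k+O(\omega^{k+2})$.

The threshold has the following origin. If $k<m$, a wave of frequency $\omega$ travels a distance of order $\omega^{-(m-k+1)}$ before it is damped. Throughout this journey, its troughs must be filled by the tail of $f$. We have to determine when a square-integrable tail can do so.

**Lemma 4.** *If $\lambda$ is confining, then for every $\varepsilon>0$ there is a nonzero $f\in L^2$ with spectrum in $[-\varepsilon,\varepsilon]$ such that $f_t\ge0$ for all $t\in\mathbb Z_+$.*

*Proof.* If $h\equiv0$, take $f=\chi_\varepsilon$. Otherwise there are two cases.

(A) If $m<k$, put $\theta=0$ and $\alpha=1$.

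(B) If $k<m<\mu_k$, then $k\ge7$ and $L:=m-k+1<\frac{k-1}2\cos^2\delta_k$. Choose $\delta\in(\delta_k,\pi/4-1/2)$ and $\alpha>1/2$ such that
$$\sqrt{2/(k-1)}\;L^{\alpha}<\cos\delta,\tag{7}$$
and put $\theta=\pi/4-\delta$.

Let $\ell(\omega)=(\log(1/\omega))^{-\alpha}$. Decrease $\varepsilon$ so that on $(0,2\varepsilon]$ the function $\omega^{-1/4}\ell(\omega)$ decreases, and $\Phi$, $\Gamma$ and their first two derivatives are close to their leading terms. Let $\zeta$ be a smooth cutoff supported in $(-\varepsilon,\varepsilon)$ and equal to $1$ near $0$. Define a real $f\in L^2$ by
$$\hat f(\omega)=e^{i\theta}\omega^{-1/2}\ell(\omega)\zeta(\omega),\qquad\omega>0.$$
Then $\pi f_t(s)=\operatorname{Re}(e^{i\theta}I)$, where
$$I=\int_0^\varepsilon\omega^{-1/2}\ell(\omega)\zeta(\omega)e^{th(\omega)+is\omega}d\omega.$$
It is enough to prove that $f_t>0$ for all large $t$, since we may then replace $f$ by some $f_{t_0}$. Suppose instead that $f_t(s)\le0$ along a sequence with $t\to\infty$. We may assume that $st^{-1/\min(k,m)}\to X\in[-\infty,\infty]$. Put $r=t^{-1/\min(k,m)}$ if $X$ is finite, and $r=1/|s|$ otherwise. We estimate $I$ in units of $r^{1/2}\ell(r)$.

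*Low frequencies.* Consider the part of $I$ over $\omega\le Nr$. Substitute $\omega=r\xi$, pass to the limit by dominated convergence, and then let $N\to\infty$. For $X=\pm\infty$ the result is $\sqrt\pi e^{\pm i\pi/4}$. For finite $X$ it is $F_k(X)$ in case (B), and $\int_0^\infty\xi^{-1/2}e^{-c\xi^m+iX\xi}d\xi$ in case (A). Each of these numbers has positive real part after multiplication by $e^{i\theta}$. In case (A) this follows from (3). In case (B) it follows from Lemma 3 and $1/2<\theta<\pi/4-\delta_k$.

*Nonstationary frequencies.* In case (A) with finite $X$, the factor $e^{-t\Gamma}$ makes the part over $\omega\ge Nr$ negligible as $N\to\infty$. In the other cases write the integrand as $Qe^{i\Psi}$, with $\Psi=s\omega$ in (A) and $\Psi=s\omega+t\Phi$ in (B). Uniformly in $t$,
$$|Q|+|\omega Q'|\le C\omega^{-1/2}\ell(\omega).$$
In case (B) with $X=-\infty$, first split off a part $I_0$ by a smooth cutoff supported in $[\omega_0/2,2\omega_0]$ and equal to $1$ on $[2\omega_0/3,3\omega_0/2]$. Here $kt\omega_0^{k-1}=|s|$, so $\omega_0/r\to\infty$.

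On what remains of $\omega\ge Nr$, for large $N$, we have $|\Psi'|\ge c/r$ and $|\omega\Psi''|\le C|\Psi'|$. Integration by parts bounds this contribution by $CN^{-1/4}r^{1/2}\ell(r)$.

*The stationary part.* Put $Y=t\omega_0^m$. We may assume that $\omega_0\le2\varepsilon$, since otherwise $I_0=0$. From $|s|=kY\omega_0^{-L}$ we obtain
$$\frac{\ell(\omega_0)}{\ell(r)}=\Big(L+\frac{\log(kY)}{\log(1/\omega_0)}\Big)^{\alpha}.$$
Van der Corput's lemma gives $|I_0|\le Cr^{1/2}\ell(\omega_0)e^{-cY}$, which is negligible along any subsequence with $Y\to\infty$. If $Y$ is bounded, then $\omega_0\to0$ and $t\omega_0^k\to\infty$. Stationary phase then gives
$$\limsup\frac{|I_0|}{r^{1/2}\ell(r)}\le\sqrt{\frac{2\pi}{k-1}}\,L^\alpha.$$
By (7), this is smaller than the low-frequency contribution $\sqrt\pi\cos\delta$.

Thus $f_t(s)>0$ far along the sequence, a contradiction. ■

For matrix systems we need a converse that tolerates small errors. Let $f^-=\max(-f,0)$. We call $f$ *almost positive* if $0$ belongs to its spectrum and
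$$\|f_t^-\|_2+\|f_t^-\|_\infty\le C\kappa^t\qquad(t\in\mathbb Z_+)$$
for some $\kappa\in(0,1)$. Convolution with $\chi_\varepsilon$ preserves this property, so the spectrum may be taken as small as we wish.

**Lemma 5.** *Let $f$ be almost positive, with $\Gamma\ge0$ on its spectrum, and let $0<\gamma\le1/2$. Then $\int f(s)\chi(s/R)\,ds\ge R^{-\gamma}$ for all large $R$.*

*Proof.* Suppose that this fails along a sequence $R\to\infty$. Take $t=\lceil2\log R/\log(1/\kappa)\rceil$. Since $h=O(\omega^2)$, replacing $f$ by $f_t$ changes the integral by $O(tR^{-3/2})$. The contribution of $f_t^-$ is $O(1/R)$. Hence $\int_{|s|\le R}|f_t|\le CR^{-\gamma}$.

Let $\hat\varphi\in C_c^\infty(-\varepsilon,\varepsilon)$ and $\hat\varphi_t=e^{-t\bar h}\hat\varphi$. Then $|\varphi_t(s)|\le C_\varphi te^{C\varepsilon^2t}/(1+|s|)$, with $C$ independent of $\varepsilon$ and $\varphi$. Since $\|f_t\|_2\le\|f\|_2$, we have
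$$|(f,\varphi)|=|(f_t,\varphi_t)|\le C'_\varphi te^{C\varepsilon^2t}(R^{-\gamma}+R^{-1/2}).$$
For small $\varepsilon$ the right-hand side tends to zero. Thus $\hat f$ vanishes near $0$, a contradiction. ■

For the next lemma, let $f$ be almost positive with sufficiently small spectrum. Assume that
$$k<\infty,\qquad0\le\Gamma(\omega)\le C|\omega|^{k-1+L},\qquad L\ge2.\tag{8}$$
Fix a smooth $w\ge0$ with support in $[-1,1]$ and integral $1$. Define
$$G(\sigma)=\pi^{-1/2}e^{-i\pi/4}e^{-\sigma/2}\hat f(e^{-\sigma}),\qquad g_0(\sigma)=e^{\sigma/2}f(-e^{\sigma}),$$
$$g(\sigma)=\iint g_0\big(\sigma+\nu-(k-1)\nu'\big)w(\nu)w(\nu')\,d\nu\,d\nu'.$$
All three functions belong to $L^2(\mathbb R)$, and $G=0$ on the negative half-line. The function $G$ describes the low frequencies of $f$, while $g$ describes its left tail. Put $I_\tau=[7\tau/4,\ L\tau-\log\tau]$.

**Lemma 6.** *There are constants $\tau_0,C_1,C$ with the following property. If $\tau\ge\tau_0$, $\tau'\in I_\tau$, and $v$ is a smooth complex function with $|v(\sigma)|\le w(\sigma-\tau)$, then*
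$$\Big|\int Gv\Big|\le\sqrt{\frac{k-1}2}\Big(1+\frac{C_1}\tau\Big)g(\tau')+C(1+\|v\|_{C^4})e^{-2\tau/3}.$$

*Proof.* We test $f_t$ along a ray of the group velocity, as in the wave packet method of Ifrim and Tataru (2015). Our test object is a positive measure carried by the troughs of the wave.

Put
$$r_0=e^{-\tau},\qquad R=e^{\tau'},\qquad T=\frac{R}{kr_0^{k-1}},\qquad\Lambda=Rr_0\ge e^{3\tau/4}.$$
Below, $t\in[T/e,eT]$ is an integer and $r=e^{-\sigma}$ with $|\sigma-\tau|\le1$. By (8), $t\Gamma(r)\le C/\tau$.

Fix $\theta\in\mathbb R$. Sum the values $f_t(s)$, with weights $2\pi\chi(r(s+t\Phi'(r)))$, over the points where $rs+t\Phi(r)\in\theta+2\pi\mathbb Z$. By Poisson's formula the weights add up to $1$, and
$$\sum_{j\in\mathbb Z}e^{ij\theta}J_j\ge-C\kappa^t,\qquad J_j=\frac1{2\pi}\int\hat f(\omega)\,\hat\chi\Big(\frac\omega r-j\Big)e^{t\zeta_j}d\omega,$$
where
$$\zeta_j=h(\omega)-ij\Phi(r)-i(\omega-jr)\Phi'(r).$$
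We have $J_{-j}=\overline{J_j}$, and averaging over $\theta$ gives $J_0\ge-C\kappa^t$. Put
$$p_t=t^{-1}w(\log(t/T))\sqrt{tr\Phi''(r)}\;e^{t\Gamma(r)},\qquad S_j(r)=\sum_tp_tJ_j.$$
Summing over $t$ and then choosing $\theta$, we obtain
$$2|S_1|\le S_0+2\sum_{j\ge2}|S_j|+O(\Lambda^{-1}).\tag{9}$$

*The terms $j\ge2$.* Here $\omega=\xi r$ with $\xi\ge7/4$ and $|\xi-j|\le1/4$. Therefore
$$j+k(\xi-j)\le\xi+\frac{k-1}4\le\frac{\xi^k}2.$$
As the spectrum is small, $\omega^k/3\le|\zeta_j|\le1$. Also $\operatorname{Re}\zeta_j\le0$. The second differences of $p_t$ have absolute sum $O(R^{1/2}T^{-2})$. Two summations by parts and the Cauchy–Schwarz inequality give
$$\sum_{j\ge2}|S_j|\le CR^{1/2}\int_r^\infty|\hat f(\omega)|(T\omega^k)^{-2}d\omega\le C\Lambda^{-3/2}.\tag{10}$$

*The term $j=1$.* In $\int vS_1\,d\sigma$, integrate first in $r$, with $t$ and $\omega$ fixed. Only $\omega$ comparable to $r_0$ contributes. The phase $t\operatorname{Im}\zeta_1$ has $r$-derivative $t\Phi''(r)(r-\omega)$. Its only critical point is $r=\omega$, where it vanishes and has second derivative $t\Phi''(\omega)$. After scaling by $r_0$, stationary phase applies uniformly with large parameter $\Lambda$:
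$$\int v\sqrt{tr\Phi''(r)}\,e^{t\Gamma(r)+t\zeta_1}\hat\chi\Big(\frac\omega r-1\Big)\frac{dr}r=\sqrt{\frac{2\pi}\omega}\,e^{i\pi/4}v(-\log\omega)+O\Big(\frac{\|v\|_{C^4}}{r_0^{1/2}\Lambda}\Big).$$
Since $\sum_tt^{-1}w(\log(t/T))=1+O(1/T)$, it follows that
$$\int vS_1\,d\sigma=\frac i{\sqrt2}\int Gv+O(\Lambda^{-1}\|v\|_{C^4}).\tag{11}$$

*The term $j=0$.* Put $\varrho=ktr^{k-1}$. Then
$$\sqrt{tr\Phi''(r)}\,e^{t\Gamma(r)}\le(1+C_1/\tau)\sqrt{(k-1)\varrho}.$$
Since $J_0\ge-C\kappa^t$, we may use this upper bound in $S_0$ at the cost of $O(\Lambda^{-1})$.

The integrals $\int w(\sigma-\tau)\sqrt\varrho\,J_0\,d\sigma$ and $\int w(\sigma-\tau)g_0(\log\varrho)\,d\sigma$ equal $\frac1{2\pi}\int\hat fH$ and $\frac1{2\pi}\int\hat fH_0$, respectively, where
$$H=\int w(\sigma-\tau)\sqrt\varrho\,\hat\chi(\omega/r)e^{th(\omega)-i\omega t\Phi'(r)}d\sigma,\qquad H_0=\int w(\sigma-\tau)\sqrt\varrho\,e^{-i\omega\varrho}d\sigma.$$
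On the spectrum of $f$, integration by parts in $\sigma$ gives $|H|+|H_0|\le C_NR^{1/2}(1+R|\omega|)^{-N}$ for every $N$. Comparing the integrands gives
$$|H-H_0|\le CR^{1/2}\big(T|\omega|^k+|\omega|/r_0+R|\omega|r_0^2\big)\le CR^{1/2}(1+R|\omega|)^ke^{-3\tau/4}.$$
The geometric mean of these bounds, with exponents $1/9$ and $8/9$, shows that $H-H_0$ has $L^2$-norm $O(e^{-2\tau/3})$ there.

Finally, $\log\varrho=\tau'+\log(t/T)-(k-1)(\sigma-\tau)$. The sum over $t$ is thus a Riemann sum for $g(\tau')$, with error $O(1/T)$. Hence
$$\int w(\sigma-\tau)S_0\,d\sigma\le\sqrt{k-1}\,(1+C_1/\tau)g(\tau')+Ce^{-2\tau/3}.\tag{12}$$
Integrating (9) against $w(\sigma-\tau)$ and applying (10)–(12) proves the lemma. ■

**Theorem 1.** *Let $\lambda$ be analytic at $0$, with $\lambda(0)>0$. The following statements are equivalent:*

(i) *$\lambda$ is confining;*

(ii) *for every $\varepsilon>0$, some nonzero $f\in L^2$ with spectrum in $[-\varepsilon,\varepsilon]$ satisfies $\lambda(\partial)^tf\ge0$ for all $t\in\mathbb Z_+$;*

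(iii) *an almost positive function exists.*

*Proof.* Lemma 4 gives (i)⇒(ii), and (ii)⇒(iii) is immediate. Suppose that $f$ is almost positive, with small spectrum, and that $\lambda$ is not confining.

First let $\Gamma<0$ for small $\omega\neq0$. Then $|\Gamma|$ increases strictly with $|\omega|$ near $0$. Choose $\varepsilon$ so that $\hat f$ is not zero on $|\omega|\ge2\varepsilon$. By Lemma 1(a),
$$ce^{t|\Gamma(2\varepsilon)|}\le\|f_t\|_2\le C\|\psi_\varepsilon*f_t\|_2+C\kappa^t\le Ce^{t|\Gamma(\varepsilon)|},$$
which is impossible for large $t$.

In the remaining case $\Gamma\ge0$, $k<\infty$ and $m\ge\mu_k$. Put $L=m-k+1$ if $m<\infty$, and $L=k$ otherwise. Then (8) holds and
$$\tfrac12(k-1)\cos^2\delta_k\le L.\tag{13}$$

*Step 1: the tail bounds the low frequencies.* Put $M(\tau)=0$ for $\tau<\tau_0$, and otherwise
$$M(\tau)=\sqrt{\frac{k-1}2}\Big(1+\frac{C_1}\tau\Big)\max\Big\{0,\min_{I_\tau}g\Big\}.$$
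Since $g$ is bounded and square-integrable, $M$ is bounded and
$$U(\tau):=\sup_{\sigma\ge\tau}\sqrt\sigma\,M(\sigma)\to0\qquad(\tau\to\infty).$$
For smooth $v\in L^2$, let $v^*(\sigma)$ and $v^\#(\sigma)$ be its $C^0$- and $C^4$-norms on $[\sigma-1,\sigma+1]$. Write $v=\int v\,w(\cdot-\sigma)\,d\sigma$. Apply Lemma 6 to the pieces with $\sigma\ge\tau_0$, and the Cauchy–Schwarz inequality to the others. This gives
$$\Big|\int Gv\Big|\le\int Mv^*+C\int e^{-2\sigma/3}v^\#(\sigma)\,d\sigma.\tag{14}$$

*Step 2: the low frequencies bound the tail.* By Fourier inversion, $g_0$ is the real part of the convolution of $G$ with $\pi^{-1/2}e^{i\pi/4}e^{\nu/2}\exp(-ie^\nu)$. Hence $g=\operatorname{Re}(G*\phi_0)$, where $\phi_0$ is the average of translates of this kernel against a smooth, compactly supported probability density. We have $\int\phi_0=1$, and integration by parts gives $|\phi_0(\nu)|\le C\min\{e^{\nu/2},e^{-3\nu}\}$.

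Let $\tau$ be large and put $d=\sqrt\tau$. If $\delta_k=0$, put $\phi=\phi_0$. Otherwise choose $X$ with $\arg F_k(X)=\pi/4+\delta_k$, and put
$$\phi_1(\nu)=e^{i\pi/4}\xi^{1/2}\hat\chi(\xi/d)e^{i(\xi^k+X\xi)}\Big|_{\xi=e^\nu},\qquad\phi=\phi_0+\frac{\sin\delta_k}{|F_k(X)|}\,\phi_1.$$
For $\sigma\in I_\tau$, take $t=\lfloor e^{k\sigma}\rfloor$ and $\varepsilon=de^{-\sigma}$. For $0<\xi\le d$ we have $th(\xi e^{-\sigma})=i\xi^k+O(d^{k+1}e^{-\sigma})$. Consequently,
$$\operatorname{Re}(G*\phi_1)(\sigma)=\sqrt\pi\,e^{\sigma/2}(\chi_\varepsilon*f_t)(Xe^\sigma)+O(d^{k+2}e^{-\sigma})\ge-Ce^{-\tau}.$$
One integration by parts for large $\xi$ shows that $\int\phi_1=e^{i\pi/4}F_k(X)+O(1/d)$. Since $1+i\sin\delta\,e^{i\delta}=\cos\delta\,e^{i\delta}$, in both cases we have
$$g\le\operatorname{Re}(G*\phi)+Ce^{-\tau}\ \text{ on }I_\tau,\qquad\Big|\int\phi\Big|=\cos\delta_k+O(1/d).\tag{15}$$
Also $\int(1+|\nu|)|\phi(\nu)|\,d\nu\le C\sqrt d\log d$.

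*Step 3: iteration.* The probability density $w_\tau(\sigma)=d^{-1}w((\sigma-L\tau+2d)/d)$ is supported in $[L\tau-3d,L\tau-d]\subset I_\tau$. Averaging (15) against it gives
$$\min_{I_\tau}g\le\Big|\int Gv\Big|+Ce^{-\tau},\qquad v(\sigma)=\int w_\tau(\sigma+\nu)\phi(\nu)\,d\nu.\tag{16}$$
As $\|w_\tau'\|_1=O(1/d)$, we have
$$\int v^*\le\Big|\int\phi\Big|+\frac Cd\int(1+|\nu|)|\phi|\le\cos\delta_k+C\tau^{-1/5},\qquad\int v^\#\le Cd.$$
For $\sigma\le L\tau-4d$, only $\phi_0$ contributes to $v^\#(\sigma)$, so $v^\#(\sigma)\le Ce^{-3(L\tau-3d-\sigma)}$. Since $L\ge2$, the last term of (14) is $O(e^{-\tau})$. Splitting the other integral at $3\tau/2$ and $L\tau-4d$, we obtain
$$\int Mv^*\le Ce^{-\tau}+\Big(Ce^{-d}+\frac{\cos\delta_k+C\tau^{-1/5}}{\sqrt{L\tau-4d}}\Big)U(3\tau/2).$$
Now (13), (14) and (16) yield
$$U(\tau)\le(1+C\tau^{-1/5})\,U(3\tau/2)+Ce^{-2\tau/3}.$$
Iterate this inequality. The product of the factors converges and $U$ tends to zero at infinity. Therefore $U(\tau)=O(e^{-2\tau/3})$, even when equality holds in (13).

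Finally, apply (14) to $v(\sigma)=Re^{-\sigma/2}\hat\chi(Re^{-\sigma})$. This gives
$$\Big|\int f(s)\chi(s/R)\,ds\Big|\le\Big|\int Gv\Big|\le CR\int_{\log R}^\infty e^{-7\sigma/6}d\sigma=O(R^{-1/6}),$$
contrary to Lemma 5 with $\gamma=1/7$. ■

### 2.4. The Main Result

Let $\rho\ge0$ be an algebraically simple eigenvalue of $a(0)$. Near $z=0$ there are an analytic eigenvalue $\lambda_\rho(z)$ and an analytic vector $l_\rho(z)\ne0$ such that
$$a(z)^\top l_\rho(z)=\lambda_\rho(z)l_\rho(z),\qquad\lambda_\rho(0)=\rho.$$
Put $\beta_{\rho j}(z)=b_j^\top l_\rho(z)$. We call $\rho$ *one-sided* if the sign of $l_\rho$ can be chosen so that each $\beta_{\rho j}$ is either identically zero or positive at $z=0$.

**Theorem 2.** *Let $K$ be polyhedral, and let all nonnegative real eigenvalues of $A$ be algebraically simple. Then system* (1) *is approximately $K$-controllable if and only if*

(a) *for some real $z$, the vectors $a(z)^tb_j$, $0\le t<n$, $1\le j\le q$, span $E$;*

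(b) *there is no one-sided eigenvalue $\rho\ge0$ for which $\lambda_\rho$ is confining.*

*In particular, the answer does not depend on the bandwidth $\Omega$.*

*Proof. Necessity.* If (a) fails, the minors of the matrix formed by these vectors provide a nonzero entire vector $p(z)$ with $p(z)^\top a(z)^tb_j=0$ for all $t,j$. Then $\eta=p(\partial)\chi_\varepsilon$ satisfies (2).

If (b) fails at $\rho$, take a nonzero $f$ with small spectrum such that $\lambda_\rho(\partial)^tf\ge0$ for all $t$. It exists by Theorem 1 when $\rho>0$, and we take $f=\chi_\varepsilon$ when $\rho=0$. For $\eta=l_\rho(\partial)(\psi_\varepsilon*f)\ne0$, Lemma 1(b) gives
$$y_j(t)=\big(\beta_{\rho j}(\partial)\psi_\varepsilon\big)*\lambda_\rho(\partial)^tf\ge0.$$
In both cases Lemma 2 applies.

*Sufficiency.* Assume (a), and let $\eta\neq0$ satisfy (2). We show that (b) fails. By (a) and analyticity, the rank is full at almost every $z=i\omega$, so not all $y_j(t)$ vanish. This property and (2) are both preserved by convolution with $\chi_\varepsilon$. We may therefore shrink the spectrum whenever necessary.

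Near $z=0$, factor
$$\det(\zeta I-a(z))=\Delta(\zeta,z)\prod_{\rho\ge0}(\zeta-\lambda_\rho(z)).$$
The monic polynomial $\Delta(\cdot,0)$ is positive on $[0,\infty)$. By Pólya's theorem, the product of such a polynomial with a sufficiently high power of $1+\zeta$ has all its coefficients positive (Hardy *et al.*, 1952, Theorem 56). Thus
$$(1+\zeta)^N\Delta(\zeta,z)=\sum_\nu p_\nu(z)\zeta^\nu,\qquad p_\nu(0)>0.$$
Replace $\eta$ by $\sum_\nu(p_\nu(\partial)\psi_\varepsilon)*(a(\partial)^\top)^\nu\eta$. By Lemma 1(b), the new functions $y_j(t)$ are nonnegative and not all zero. By the Cayley–Hamilton theorem, the new $\eta$ has the form $\sum_{\rho\ge0}l_\rho(\partial)f^\rho$ with real $f^\rho\in L^2$. Hence
$$y_j(t)=\sum_{\rho\ge0}\lambda_\rho(\partial)^t\beta_{\rho j}(\partial)f^\rho\ge0.\tag{17}$$

Some $f^\rho$ has $0$ in its spectrum, because some $y_j(t)$ does. Fix the largest such $\rho$. After shrinking the spectrum, the terms of (17) with larger eigenvalues disappear. By (a), the set $\mathcal J=\{j:\beta_{\rho j}\not\equiv0\}$ is nonempty.

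Suppose that $\rho>0$. For a small spectrum, the terms with smaller eigenvalues are $O((\kappa\rho)^t)$ in $L^2$ and $L^\infty$, with $\kappa<1$. So for $j\in\mathcal J$, the function $\beta_{\rho j}(\partial)f^\rho$ is almost positive for $\lambda_\rho$. By Theorem 1, $\lambda_\rho$ is confining. We may then assume that $\Gamma\ge0$ on the spectrum. Since $\beta_{\rho j}(i\omega)=\beta_{\rho j}(0)+O(\omega)$, Lemma 5 gives
$$\beta_{\rho j}(0)\int f^\rho(s)\chi(s/R)\,ds\ge R^{-1/4}-O(R^{-1/2})>0\tag{18}$$
for all large $R$. The numbers $\beta_{\rho j}(0)$, $j\in\mathcal J$, are therefore nonzero and have the same sign. Thus $\rho$ is one-sided.

If $\rho=0$, then (17) has a single term. Applying Lemma 5 with $h=0$ to $y_j(0)$ again gives (18). If $\lambda_0\not\equiv0$, the same argument applied to $y_j(1)$ gives $\lambda_0(0)\beta_{0j}(0)\neq0$, which is false. So $\rho$ is one-sided and $\lambda_0\equiv0$. ■

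For $D=0$ every $\lambda_\rho$ is constant and hence confining. Theorem 2 then reduces to the 1-D criterion recalled in Section 1.

## 3. Discrete 2-D Systems

Consider the system
$$x(t+1,s)=Ax(t,s+1)+Dx(t,s)+Bu(t,s),\qquad t\in\mathbb Z_+,\ s\in\mathbb Z,\tag{19}$$
with states in $l^2(\mathbb Z,E)$ and square-summable $K$-valued controls. Now put $a(z)=D+e^zA$.

**Theorem 3.** *Let $K$ be polyhedral, and let all nonnegative real eigenvalues of $A+D$ be algebraically simple. Then* (19) *is approximately $K$-controllable if and only if conditions* (a) *and* (b) *hold for this $a(z)$.*

*Proof.* By separation and reflection, controllability fails exactly when (2) holds on $\mathbb Z$ for a nonzero sequence $\eta$. Here $e^\partial$ is the unit shift. The proof of Theorem 2 uses only that $a(z)$ is entire. It therefore shows that (2) has a nonzero solution on $\mathbb R$ with spectrum in $[-1,1]$ exactly when (a) or (b) fails.

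Such a solution restricts to a nonzero square-summable solution on $\mathbb Z$, by the sampling theorem. Conversely, let $\eta\neq0$ be a solution on $\mathbb Z$. If all $y_j(t)$ vanish, then (a) fails. Otherwise $\sum_s\eta(s)\chi(\cdot-s)$ is a nonzero solution on $\mathbb R$. ■

**Remark 2.** The values of $x$ for $s\ge0$ do not depend on the controls for $s<0$. Under the assumptions of Theorem 3, conditions (a) and (b) are thus sufficient on the quarter-plane $\mathbb Z_+^2$ considered by Dymkov (1997). We do not claim that they are necessary there.

Now let $(\mathcal Sf)(s)=\sum_ja_jf(s+j)$ be a finite difference scheme with real coefficients and $\sum a_j>0$. In the *centred Lagrange scheme* of order $p\ge1$, with Courant number $0<\nu<1$, the $a_j$ are the weights of polynomial interpolation at $\nu$ from the nodes $-\lfloor p/2\rfloor,\dots,\lceil p/2\rceil$. The case $p=2$ is the Lax–Wendroff scheme.

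**Corollary 1.** *A nonzero $f\in l^2(\mathbb Z)$ with $\mathcal S^tf\ge0$ for all $t\in\mathbb Z_+$ exists if and only if $\lambda(z)=\sum a_je^{jz}$ is confining. For the centred Lagrange schemes, this happens if and only if $p\notin\{2,4\}$.*

*Proof.* The first statement follows from Theorem 1, by passing between $\mathbb Z$ and $\mathbb R$ as above. For the second, Newton's remainder formula gives
$$1-e^{-\nu z}\lambda(z)=\Pi\Big(\frac{z^{p+1}}{(p+1)!}+\frac{z^{p+2}}{(p+2)!}\sum_j(j-\nu)+\cdots\Big),\qquad\Pi=\prod_j(\nu-j).$$
The sign of $\Pi$ is $(-1)^{\lceil p/2\rceil}$. For odd $p$ we obtain $m=p+1<k$. For even $p$ we have $\sum_j(j-\nu)=-(p+1)\nu$, so $k=p+1$ and $m=p+2$. In both cases $\Gamma>0$ for small $\omega\ne0$. Finally, $\mu_3=3$ and $\mu_5=6$, whereas $p+2<1.46\,p<\mu_{p+1}$ for even $p\ge6$. ■

## 4. An Example and Concluding Remarks

In system (1), take
$$A=\frac18\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad D=\begin{pmatrix}d_1&0\\0&d_2\end{pmatrix},\qquad B=I,\qquad K=\mathbb R^2_+.$$
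For $D=0$, only nonnegative states can be reached. Let $D\neq0$. Condition (a) holds. The eigenvalue $1/4$ has eigenvector $(1,-1)$ and is not one-sided. The eigenvalue $1/2$ is one-sided, and
$$2\lambda_{1/2}(z)=1+(d_1+d_2)z+2(d_1-d_2)^2z^2+O(z^4).$$
Hence
$$(\log\lambda_{1/2})''(0)=4(d_1-d_2)^2-(d_1+d_2)^2.$$
When this number vanishes, the coefficient of $z^3$ in $\log\lambda_{1/2}$ is $-(d_1+d_2)^3/6\neq0$. Then $k=3$ and $m\ge4>\mu_3$. By Theorem 2, the system is approximately $K$-controllable exactly when
$$d_1d_2>0\qquad\text{and}\qquad\tfrac13\le d_1/d_2\le3.$$
Thus an arbitrarily small transport term can bring every state, including the negative ones, within approximate reach of nonnegative controls.

Every finite pair $(k,m)$, with either sign of $\Gamma$, occurs for some system (1) with one nonnegative input. To see this, prescribe $\log\lambda=z+c_2z^2+\dots+c_Nz^N$. Let $p(\lambda)$ be the Taylor polynomial of degree $N$ of the inverse function at $\lambda=1$. For large $C$, the only real root of $\tilde p(\lambda)=p(\lambda)+C(\lambda-1)^{2N+1}$ is $1$, and it is simple. Take $A+zD$ to be the companion matrix of $(\tilde p(\lambda)-z)/C$, and take $B$ to be a cyclic vector of $A$. The first confining pair with $k<m$ is $(7,8)$.

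The criterion does not cover multiple nonnegative eigenvalues, whose branches need not be analytic. That case, and a necessary and sufficient condition on the quarter-plane, are left open.

## References

Brammer R.F. (1972): *Controllability in linear autonomous systems with positive controllers.* — SIAM J. Contr., Vol.10, pp.339–353.

Daners D., Glück J. and Mui J. (2021): *Local uniform convergence and eventual positivity of solutions to biharmonic heat equations.* — arXiv:2111.02753.

Dymkov M. (1997): *Optimality conditions for linear 2-D control systems with constraints.* — Appl. Math. Comp. Sci., Vol.7, No.3, pp.495–512.

Evans M.E. and Murthy D.N.P. (1977): *Controllability of discrete-time systems with positive controls.* — IEEE Trans. Automat. Contr., Vol.AC-22, pp.942–945.

Ferrero A., Gazzola F. and Grunau H.-Ch. (2008): *Decay and eventual local positivity for biharmonic parabolic equations.* — Discrete Contin. Dyn. Syst., Vol.21, pp.1129–1157.

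Godunov S.K. (1959): *A difference method for numerical calculation of discontinuous solutions of the equations of hydrodynamics.* — Mat. Sbornik, Vol.47, pp.271–306 (in Russian).

Grunau H.-Ch., Miyake N. and Okabe S. (2021): *Positivity of solutions to the Cauchy problem for linear and semilinear biharmonic heat equations.* — Adv. Nonlinear Anal., Vol.10, pp.353–370.

Hardy G.H., Littlewood J.E. and Pólya G. (1952): *Inequalities*, 2nd ed. — Cambridge: Cambridge University Press.

Hörmander L. (1983): *The Analysis of Linear Partial Differential Operators I.* — Berlin: Springer-Verlag.

Ifrim M. and Tataru D. (2015): *Global bounds for the cubic nonlinear Schrödinger equation (NLS) in one space dimension.* — Nonlinearity, Vol.28, pp.2661–2675.

Kaczorek T. (1985): *Two-Dimensional Linear Systems.* — Berlin: Springer-Verlag.

Klamka J. (1994): *Controllability of 2-D continuous-discrete linear systems.* — Proc. XVII-SPETO, Gliwice-Ustroń, pp.271–276.

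Miyake N. (2023): *Effect of decay rates of initial data on the sign of solutions to Cauchy problems of polyharmonic heat equations.* — Math. Ann., Vol.387.

Pouchol C., Trélat E. and Zhang C. (2024): *Constructive reachability for linear control problems under conic constraints.* — arXiv:2405.07684.

Saperstone S.H. and Yorke J.A. (1971): *Controllability of linear oscillatory systems using positive controls.* — SIAM J. Contr., Vol.9, pp.253–262.

Shapiro H.S. (1975): *Majorant problems for Fourier coefficients.* — Quart. J. Math. Oxford, Vol.26, pp.9–18.

Son N.K. (1997): *Approximate controllability with positive controls.* — Acta Math. Vietnam., Vol.22, pp.589–620.

Stein E.M. (1993): *Harmonic Analysis.* — Princeton: Princeton University Press.

Thomée V. (1965): *Stability of difference schemes in the maximum-norm.* — J. Diff. Eqns., Vol.1, pp.273–292.
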